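# Coin-Flipping Linear Classifiers Cannot Be Amplified

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a randomized linear classifier cannot, in general, trade dimension for accuracy. Intersections of two halfspaces in $\mathbb R^3$ can be classified with error $1/3$ using 4 features, and with error $1/4$ using 10. No finite number of features achieves any error below $1/4$. Approximate sign-rank therefore admits no error reduction, which proves a strong form of a conjecture of Bindua, Hatami, Karimi and Robere. For every Boolean combination of $k$ halfspaces in dimension at least $k+1$, we determine the exact error at which the required dimension becomes infinite. For partial classes, we show that error reduction fails between every two error levels.

## 1 Introduction

Does it matter how often a randomized procedure errs? For algorithms it hardly does, since a majority of independent runs turns error $1/3$ into any smaller constant. Sieradzki et al. (2022) brought this idea to classification. A random halfspace, mixed with a constant prediction, can favor the correct label on a set that no single halfspace separates. A vote then recovers the label.

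The vote is no longer a linear classifier. One might hope to restore linearity by adding features, as kernel methods do. Write $\mathrm{rk}_\epsilon$ for the number of features that a random linear classifier needs in order to err with probability at most $\epsilon$ at every point. This is the *approximate sign-rank* of Chornomaz et al. (2025). The error reduction problem is:

> Given $\epsilon'<\epsilon<1/2$, is $\mathrm{rk}_{\epsilon'}$ bounded by some function of $\mathrm{rk}_\epsilon$?

Bindua et al. (2026, Conjecture 1.12) conjectured a negative answer when $\epsilon=1/3$ and $\epsilon'=0$. We show that the answer is negative even for positive $\epsilon'$. Each Boolean combination of halfspaces has an *error floor*, which polynomial features attain and no features can beat.

**Table 1.** Error floors for combinations of $k$ halfspaces in $\mathbb R^n$, $n\ge k+1$. The quantity $\mathrm{rk}_\epsilon$ is finite exactly when $\epsilon$ is at least the floor.

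| Combination | Floor |
|---|---|
| Intersection of two | $1/4$ |
| Majority of three | $1/4$ |
| Intersection of $k$ | $(2^k-2)/(3\cdot2^k-4)$ |
| Inner product mod 2, $k$ even | $1/2-2^{-k/2-1}$ |

### 1.1 Related Work

**Approximate Sign-Rank.** Chornomaz et al. (2025) used majorities of three halfspaces to separate $\mathrm{rk}_{1/3}$ from exact sign-rank quasipolynomially. Bindua et al. (2026) proved lower bounds through VC dimension, monochromatic rectangles and counting. Those bounds apply to every fixed $\epsilon<1/2$, so they cannot show that a class has finite dimension at one error and infinite dimension at another.

**Intersections of Halfspaces.** Bun and Juvekar (2026), improving on Bun et al. (2021), proved that intersections of two halfspaces in $\mathbb R^n$ have exact sign-rank $2^{\Omega(n)}$. They left open the question of Hatami et al. (2022) of whether it is finite for fixed $n$. That question is the case $\epsilon=0$ of Theorem 3.1. Our subject is positive error, where every classifier in the mixture may be wrong on a large part of the domain.

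**Random Feature Maps.** Alman and Williams (2017) and Kamath et al. (2020) let the features be random too. In our model the feature map is arbitrary but fixed, and only the weights are random.

**Techniques.** Sampling a parity from a Fourier expansion is standard (Bruck and Smolensky, 1992). The obstruction to representing a quadrant by a polynomial goes back to Minsky and Papert (1969), and is related to the fans of real algebraic geometry (Andradas et al., 1996). Bun and Juvekar combine this obstruction with the smoothing effect of averaging. We also borrow self-correction along lines (Rubinfeld and Sudan, 1996), regularity bootstrapping for functional equations (Járai, 2005), and the smoothing property of the X-ray transform (Natterer, 1986).

### 1.2 Our Contribution

We show that amplification fails for a simple total class, and locate the threshold at $1/4$ (Section 3).

We determine the threshold for every Boolean combination of halfspaces (Section 4). The proof turns majority amplification into a tool for lower bounds. It first replaces the coin flips by a finite committee. It then finds inputs, one for each sign pattern of the halfspaces, on which every committee member behaves like a parity.

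Finally, we deduce that no two error levels are equivalent for partial classes (Section 4.1).

## 2 Coin-Flipping Linear Classifiers

Let $\mathrm{sgn}(s)=1$ if $s>0$ and $-1$ otherwise. We view a concept class as a matrix indexed by points and concepts. A *partial* class may have undefined entries. The *sign-rank* of a finite total sign matrix is the least rank of a real matrix with nonzero entries of the given signs.

**Definition 2.1 (Approximate Sign-Rank).** For a finite class on a finite domain, $\mathrm{rk}_\epsilon$ is the least $d$ for which there are a map $\phi$ into $\mathbb R^d$ and, for each concept $f$, a distribution $\gamma_f$ on $\mathbb R^d$ such that
$$\Pr_{w\sim\gamma_f}\big[\mathrm{sgn}\langle w,\phi(x)\rangle\ne f(x)\big]\le\epsilon$$
wherever $f(x)$ is defined. For an infinite class, we take the supremum over finite submatrices.

By minimax, it is equivalent to require that for every concept and every input distribution, some linear classifier over $\phi$ has error at most $\epsilon$ (Bindua et al., 2026, Proposition 2.1). The convention for $\mathrm{sgn}(0)$ changes the dimension by at most one.

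### 2.1 Amplification

A bounded number of samples reproduces the vote at all points simultaneously.

**Lemma 2.2.** *Suppose $\mathrm{rk}_\epsilon(\mathcal C)\le d$ and $\eta>0$. There are finitely many total sign matrices $\sigma_1,\dots,\sigma_q$, indexed like $\mathcal C$, such that:*

1. *every finite submatrix of each $\sigma_l$ has sign-rank at most $d+1$;*
2. *at every defined entry, at most $(\epsilon+\eta)q$ of them disagree with $\mathcal C$.*

*Proof.* Consider a finite submatrix. The sets $\{w:\langle w,u\rangle>0\}$ have VC dimension at most $d$. By uniform convergence (Vapnik and Chervonenkis, 1971), each $\gamma_f$ has a sample $w_{f,1},\dots,w_{f,q}$ that estimates the probabilities of all these sets within $\eta$, where $q$ depends only on $d$ and $\eta$.

Put $\sigma_l(x,f)=\mathrm{sgn}\langle w_{f,l},\phi(x)\rangle$. Subtracting a small constant makes the signs strict and adds at most one to the rank. Since $q$ does not depend on the submatrix, Tychonoff's theorem gives matrices on the whole class. ∎

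## 3 Classification of a Three-Dimensional Wedge

Let $\mathcal W$ be the class of intersections of two open affine halfspaces in $\mathbb R^3$.

**Theorem 3.1.** *We have $\mathrm{rk}_{1/3}(\mathcal W)\le4$ and $\mathrm{rk}_{1/4}(\mathcal W)\le10$, while $\mathrm{rk}_\epsilon(\mathcal W)=\infty$ for every $\epsilon<1/4$.*

*Proof of the upper bounds.* Let the wedge be $\{\ell_1>0,\ \ell_2>0\}$, and put $z_i=\mathrm{sgn}\,\ell_i(x)$. On a finite domain we may lower each $\ell_i$ slightly so that it never vanishes.

Choose uniformly among $z_1$, $z_2$ and the constant $-1$. At most one choice is wrong at any point, and each is the sign of an affine function. This uses 4 features.

Now add $z_1z_2=\mathrm{sgn}(\ell_1\ell_2)$ as a fourth choice. Exactly one of the four is wrong at any point. Quadratic polynomials on $\mathbb R^3$ use 10 features. ∎

The lower bound is a case of the next theorem.

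## 4 Classifiers with Strong Feature Maps

Let $g$ be a possibly partial function from $\{\pm1\}^k$ to $\{\pm1\}$. Let $\mathcal H_g^n$ be the class of concepts
$$x\mapsto g(\mathrm{sgn}\,\ell_1(x),\dots,\mathrm{sgn}\,\ell_k(x)),$$
where the $\ell_i$ are affine functions on $\mathbb R^n$. A *parity* is a function $\chi(z)=\pm\prod_{i\in S}z_i$, with $S$ possibly empty. The *floor* of $g$ is
$$\epsilon(g)=\min_\gamma\ \max_{z\in\mathrm{dom}\,g}\ \Pr_{\chi\sim\gamma}[\chi(z)\ne g(z)],$$
where $\gamma$ ranges over distributions on parities.

**Theorem 4.1.** *Let $n\ge k+1$. If $\epsilon\ge\epsilon(g)$, then $\mathrm{rk}_\epsilon(\mathcal H_g^n)\le\binom{n+k}{k}$. If $\epsilon<\epsilon(g)$, then $\mathrm{rk}_\epsilon(\mathcal H_g^n)=\infty$.*

A parity of two bits is positive on an even number of the four inputs, whereas AND is positive on one. Every parity therefore errs somewhere, and the floor of AND is at least $1/4$. This gives the lower bound in Theorem 3.1.

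**The constraint on $n$.** The hypothesis $n\ge k+1$ is necessary when $k=2$, because intersections of two halfplanes have bounded sign-rank (Hatami et al., 2022).

Theorem 4.1 rests on a statement about arbitrary matrices of bounded sign-rank. Put
$$X=\{(a,b):a\in\mathbb R,\ b\in\mathbb R^k\},\qquad Y=\{(m,c):m,c\in\mathbb R^k\},$$
$$t(x,y)=b-am-c\in\mathbb R^k.$$
Each $y$ defines $k$ affine functions $t_i(\cdot,y)$ on $X=\mathbb R^{k+1}$, which vanish together along a line.

**Theorem 4.2.** *Let $\sigma_1,\dots,\sigma_q:X\times Y\to\{\pm1\}$ have finite submatrices of bounded sign-rank. There are parities $\chi_1,\dots,\chi_q$ such that, for every $z\in\{\pm1\}^k$, some pair $(x,y)$ satisfies*
$$\mathrm{sgn}\,t(x,y)=z\qquad\text{and}\qquad\sigma_l(x,y)=\chi_l(z)\ \text{ for all }l.$$

Informally, we show that near a suitable point on a suitable line, each $\sigma_l$ is the sign of a homogeneous polynomial in $t$. When the coordinates of $t$ have very different magnitudes, one monomial dominates, and its sign is a parity.

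The difficulty is that we start with no regularity, and with a different representation on each finite submatrix. Appendix A makes the signs locally constant. Appendix B shows that representations of minimal dimension have a nondegenerate limit. Appendix C extracts a smooth object from that limit, and Appendix D expands it. We now give the reduction.

*Proof of Theorem 4.1.* On a finite domain, after lowering the $\ell_i$ slightly, a parity of their signs is the sign of a polynomial of degree at most $k$. This gives the upper bound.

Suppose $\mathrm{rk}_\epsilon(\mathcal H_g^n)$ is finite. Restrict to $X=\mathbb R^{k+1}$ and to the concepts $g(\mathrm{sgn}\,t(\cdot,y))$. Apply Lemma 2.2 and then Theorem 4.2. At each $z\in\mathrm{dom}\,g$, at most $(\epsilon+\eta)q$ of the resulting parities differ from $g(z)$. Hence $\epsilon(g)\le\epsilon+\eta$ for every $\eta>0$. ∎

### 4.1 Error vs. Dimension Tradeoff

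We first verify Table 1. For total $g$, draw $S$ with probability $|\hat g(S)|/\|\hat g\|_1$, and give its parity the sign of $\hat g(S)$. This proves the upper bound in
$$\frac12-\frac12\max_S|\hat g(S)|\ \le\ \epsilon(g)\ \le\ \frac12-\frac1{2\|\hat g\|_1}.$$
Averaging over uniform $z$ proves the lower bound. By Parseval, the bounds agree when all nonzero coefficients have equal magnitude. This covers AND of two bits, majority of three, and inner product.

For AND of $k$ bits, $\|\hat g\|_1=3-2^{2-k}$, so the upper bound is $\pi_k=(2^k-2)/(3\cdot2^k-4)$. Put mass $\pi_k$ on the positive input and spread the rest uniformly. Every parity then has correlation $\pm(1-2\pi_k)$ with $g$, so the floor equals $\pi_k$.

For a majority vote with a gap, asking one random voter is essentially optimal, however many features are available.

**Corollary 4.3.** *For all $0\le\epsilon'<\epsilon<1/2$, there is a partial class with $\mathrm{rk}_\epsilon<\infty$ and $\mathrm{rk}_{\epsilon'}=\infty$.*

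*Proof.* Let $g$ be majority, defined only where the minority has at most $\epsilon k$ members. A random coordinate shows that $\epsilon(g)\le\epsilon$.

Fix $p\in(\epsilon',\epsilon)$. Draw a uniform label, and let each $z_i$ differ from it independently with probability $p$. Every parity differs from the label with probability at least $p$. By Hoeffding's inequality, $g(z)$ is defined and equals the label except with probability at most $e^{-2k(\epsilon-p)^2}$. Thus $\epsilon(g)\ge p-e^{-2k(\epsilon-p)^2}$, which exceeds $\epsilon'$ for large $k$. Apply Theorem 4.1. ∎

No total $g$ has its floor in $(0,1/4)$. Indeed, if $g$ is not a parity, its values have product $-1$ on some affine plane over $\mathbb F_2$, and every parity errs at one of those four points. This suggests the following.

**Conjecture 4.4.** *For total classes and each $\epsilon<1/4$, sign-rank is bounded by a function of $\mathrm{rk}_\epsilon$.*

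## 5 Conclusion

Random weights let a few features represent combinations of halfspaces, but only down to an error determined by the combining function. Beyond that point, additional features cannot replace the vote.

Our proof uses compactness and gives no rate at which the dimension grows with the number of points. We also leave open whether the same floors hold when the feature map is random.

## References

- Alman, J. and Williams, R. Probabilistic rank and matrix rigidity. STOC, 2017.
- Andradas, C., Bröcker, L., and Ruiz, J. *Constructible Sets in Real Geometry*. Springer, 1996.
- Bindua, R., Hatami, H., Karimi, H., and Robere, R. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
- Bruck, J. and Smolensky, R. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Comput.*, 1992.
- Bun, M. and Juvekar, M. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.
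- Bun, M., Mande, N., and Thaler, J. Sign-rank can increase under intersection. *ACM Trans. Comput. Theory*, 2021.
- Chornomaz, B., Moran, S., and Waknine, T. On reductions and representations of learning problems in Euclidean spaces. STOC, 2025.
- Hatami, H., Hatami, P., Pires, W., Tao, R., and Zhao, R. Lower bound methods for sign-rank and their limitations. RANDOM, 2022.
- Járai, A. *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.
- Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
- Natterer, F. *The Mathematics of Computerized Tomography*. Wiley, 1986.
- Oxtoby, J. *Measure and Category*. Springer, 1980.
- Rubinfeld, R. and Sudan, M. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.
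- Sieradzki, Y., Hodos, N., Yehuda, G., and Schuster, A. Coin-flipping neural networks. ICML, 2022.
- Sikorski, R. A theorem on extension of homomorphisms. *Ann. Soc. Polon. Math.*, 1948.
- Tao, T. *Nonlinear Dispersive Equations*. AMS, 2006.
- Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

## A Reduction to Locally Constant Signs

Identify $y=(m,c)$ with the line $\{(a,am+c):a\in\mathbb R\}$. A *flag* is a pair $(x,y)$ with $x\in y$. The *pencil* of $x$ is the set of lines through it. The lines meeting an open set form an open set, as do the points covered by an open set of lines. Open sets that we choose or quantify over are nonempty. A *box* is a pair of open sets $U\subset X$, $W\subset Y$ whose product contains a flag.

"Generic" means outside a meager set. The Kuratowski–Ulam theorem says that a residual subset of a product of Euclidean open sets has residual sections over generic points (Oxtoby, 1980). Flags have coordinates $(x,m)$ and also $(y,a)$. Hence a residual set of lines is residual in the pencil of a generic point, and a residual set of points is residual on a generic line.

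Write $\sigma=(\sigma_1,\dots,\sigma_q)$.

**Lemma A.1.** *There are a dense open set $\Omega\subset X\times Y$ and a locally constant map $s:\Omega\to\{\pm1\}^q$ with the following property. Every finite product $\{x_i\}\times\{y_j\}\subset\Omega$ has arbitrarily small perturbations $x_i',y_j'$ satisfying $\sigma(x_i',y_j')=s(x_i,y_j)$.*

*Proof.* On sets with nowhere dense boundary, $A\mapsto\mathrm{int}\,\overline A$ is a homomorphism into the complete Boolean algebra of regular open subsets of $X$. A homomorphism from a subalgebra into a complete Boolean algebra extends to the whole algebra (Sikorski, 1948). Let $h$ be an extension to all subsets of $X$, and put
$$C(y,v)=h(\{x:\sigma(x,y)=v\}).$$
For fixed $y$, these sets are disjoint and have dense union. Since $h$ fixes open balls and preserves finite intersections:

(∗) If an open ball meets a finite intersection $\bigcap_jC(y_j,v_j)$, it contains a point $x'$ with $\sigma(x',y_j)=v_j$ for all $j$.

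Enumerate all pairs $(U_i,W_i)$ of rational balls. We construct sets $Y=B_0\supset B_1\supset\cdots$, each nonmeager in every ball, and points $y_1,y_2,\dots$.

At step $i$, every $y$ satisfies $U'\subset C(y,v)$ for some rational ball $U'\subset U_i$ and some $v$. One choice $(U_i',v_i)$ therefore works on a nonmeager set $E\subset B_{i-1}\cap W_i$. Choose a ball $W_i'\subset W_i$ in every open subset of which $E$ is nonmeager, and shrink it to avoid $y_1,\dots,y_{i-1}$. Put
$$B_i=(B_{i-1}\setminus W_i')\cup(E\cap W_i'),$$
and choose $y_i\in B_i\cap W_i$.

The set $Y'=\{y_i\}$ is dense, and $U_i'\subset C(y,v_i)$ for every $y\in Y'\cap W_i'$. Let $\Omega=\bigcup_iU_i'\times W_i'$, with $s=v_i$ on the $i$-th product. The values agree on overlaps because $Y'$ is dense and the sets $C(y,v)$ are disjoint. Given a finite product in $\Omega$, move its lines slightly into $Y'$ and apply (∗) around each of its points. ∎

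For a box, let $D_l$ be the largest sign-rank of $s_l$ on a finite product contained in both the box and $\Omega$. These numbers are bounded by Lemma A.1. Choose a box $(U_0,W_0)$ minimizing $\sum_lD_l$. Every sub-box has the same values $D_l$.

After shrinking, we may assume that $U_0$ is a ball, every point of $U_0$ lies on a line of $W_0$, and every line of $W_0$ meets $U_0$. From now on, all open sets lie in $U_0$ or $W_0$.

## B A Nondegenerate Limit

Fix $l$ and write $D=D_l$.

**Proposition B.1.** *There are a map $\phi:U_0\to S^{D-1}$, a residual set $Y^\circ\subset W_0$, and a continuous map $\psi:Y^\circ\to S^{D-1}$ such that:*

1. *$s_l(x,y)\langle\phi(x),\psi(y)\rangle\ge0$ on $\Omega\cap(U_0\times Y^\circ)$;*
2. *$\psi(W\cap Y^\circ)$ spans $\mathbb R^D$ for every open $W$.*

### B.1 Tests and Widths

By minimality, every box $(U,W)$ contains a *test*. This consists of open sets $U_1,\dots,U_p\subset U$ and $W_1,\dots,W_p\subset W$ such that $U_i\times W_j\subset\Omega$, the function $s_l$ equals a constant $S_{ij}$ there, and the matrix $S$ has sign-rank $D$.

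By Baire's theorem and Kuratowski–Ulam, there are countable dense sets $X_\infty\subset U_0$ and $Y_\infty\subset W_0$ whose product lies in $\Omega$. Let $X_N,Y_N$ consist of their first $N$ elements. Choose unit vectors $\phi_N(x),\psi_N(y)\in\mathbb R^D$ whose inner products strictly realize $s_l$ on $X_N\times Y_N$.

Until we take the limit, we suppress $N$ and assume it is large. Arguments of $\phi$ and $\psi$ lie in $X_N$ and $Y_N$ and may depend on $N$. Open sets never depend on $N$.

The *width* of an open set $U$ is
$$w(U)=\min_{|f|=1}\ \max_{x\in U}|\langle f,\phi(x)\rangle|,$$
and $w(W)$ is defined using $\psi$. Widths lie in $(0,1]$, because a test cannot be realized in a proper subspace.

An invertible matrix $A$ gives another representation
$$\phi^A=A\phi/|A\phi|,\qquad\psi^A=A^{-\top}\psi/|A^{-\top}\psi|,$$
with widths $w^A$. We have $w\ge w^A/\mathrm{cond}(A)$, where $\mathrm{cond}(A)=\|A\|\|A^{-1}\|$.

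**Lemma B.2.** *Consider a test of size $p$.*

*(a) For any $y_j\in W_j$ and any unit vector $f$,*
$$\max_j|\langle f,\psi(y_j)\rangle|\ge\min_iw(U_i)/p.$$
*The same holds with points and lines exchanged.*

*(b) For every invertible $A$,*
$$\mathrm{cond}(A)\le\frac{p^2}{\min_iw^A(U_i)\,\min_jw(W_j)}.$$

*Proof.* (a) Choose $x_{ij}\in U_i$ with $|\langle\phi(x_{ij}),\psi(y_j)\rangle|\ge w(U_i)$, and put $u_i=\sum_j\phi(x_{ij})$. Then $|u_i|\le p$. Signs are constant on $U_i\times W_j$, so nothing cancels and $S_{ij}\langle u_i,\psi(y_j)\rangle\ge w(U_i)$. If (a) failed, projecting the $\psi(y_j)$ onto $f^\perp$ would preserve every sign. This would realize $S$ in dimension $D-1$.

(b) Put $B=A^{-1}/\|A^{-1}\|$. Its top singular vector shows that $\max_{U_i}|B\phi^A|\ge w^A(U_i)$. So there are $x_{ij}\in U_i$ and $y_{ij}\in W_j$ with
$$|\langle B\phi^A(x_{ij}),\psi(y_{ij})\rangle|\ge w^A(U_i)w(W_j).$$
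The vectors $u_i=\sum_j\phi^A(x_{ij})$ and $v_j=\sum_i\psi(y_{ij})$ have norm at most $p$, and $S_{ij}\langle Bu_i,v_j\rangle$ satisfies the same lower bound. Some singular matrix lies at distance $1/\mathrm{cond}(A)$ from $B$. If (b) failed, substituting it for $B$ would preserve every sign. ∎

Fix one test, and let $\theta(A)$ be the least value of $w^A$ on its point and line sets. For each $N$, change the representation so that
$$\theta(I)\ge\tfrac12\sup_A\theta(A).\tag{1}$$

### B.2 No Width Tends to Zero

We need a topological fact.

**Lemma B.3.** *Let $G$ be dense and open in an open set $V\subset X$. Let $O$ be a connected open set of lines, all meeting $V$. The lines of $O$ that meet $G$ form a connected dense open subset of $O$.*

*Proof.* Openness is clear. Given $y_0\in O$, choose an interval $J$ and a ball $B\subset\mathbb R^k$ such that $J\times B\subset V$ contains the part of $y_0$ above $J$. For generic $a\in J$, the slice $G_a$ is dense in $B$.

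Take two such values $a_1\ne a_2$, and use the coordinates $b_i=a_im+c$ for lines. In a small product of balls $B_1\times B_2$ around $y_0$, the set
$$\{b_1\in G_{a_1}\}\cup\{b_2\in G_{a_2}\}$$
is connected and dense, and its lines meet $G$. Thus the lines meeting $G$ form a connected dense subset of a neighborhood of each $y_0$. Since $O$ is connected, the claim follows. ∎

Fix a nonprincipal ultrafilter $\omega$ on the indices $N$. Inequalities between sequences are understood to hold on a set in $\omega$. We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for a constant $C$ independent of $N$. A sequence is *moderate* if it is a finite product of widths.

**Assume, for a contradiction, that some width $\nu$ satisfies $\lim_\omega\nu=0$.**

**Lemma B.4.** *There are an open set $V\subset U_0$ and a moderate $\kappa$ such that $w(U)\ge\kappa$ for every open $U\subset V$.*

*Proof.* Put
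$$w_e(U)=\min_{\dim L=e-1}\ \max_{x\in U}\mathrm{dist}(\phi(x),L),$$
so that $w_1=1$ and $w_D=w$. Choose the largest $e\le D$ for which some open $V$ and moderate $\kappa$ satisfy $w_e(U)\ge\kappa$ for all open $U\subset V$. Suppose $e<D$.

*Step 1: parameters.* Let $r$ be the largest integer with the following property. There are a moderate $\tau$ and open sets $V_1,\dots,V_r\subset V$, met by a common line of $W_0$, such that any open subsets $F_i\subset V_i$ contain points $x_i$ with
$$|\phi(x_1)\wedge\dots\wedge\phi(x_r)|\ge\tau.\tag{2}$$
Then $1\le r\le D$. Fix a ball $O\subset W_0$ of lines meeting every $V_i$. Fix a test $(U_i^*),(W_j^*)$ whose point sets lie in $V$ and are covered by lines of $O$. Define the moderate sequences
$$\mu=\prod_jw(W_j^*),\qquad\delta=\nu\kappa^D\tau^2\mu.$$
Call an open $F\subset V$ *flat* if $w_{e+1}(F)<\delta$. By maximality of $e$, the union $G$ of the flat sets is dense in $V$. Applying Lemma B.3 $r$ times, the set $O'$ of lines in $O$ meeting every $G\cap V_i$ is connected, open and dense in $O$.

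*Step 2: values persist within flat sets.* If $F$ is flat, $F'\subset F$ is open, and $|f|\le1$, then
$$\max_{F'}|\langle f,\phi\rangle|\ge\frac\kappa2\max_F|\langle f,\phi\rangle|-2\delta.\tag{3}$$
To see this, let $L$ be an $e$-dimensional subspace within $\delta$ of every vector of $\phi(F)$, and let $f_L$ be the projection of $f$ onto $L$. The maximum over $F$ is at most $|f_L|+\delta$. If $f_L\ne0$, some vector of $\phi(F')$ has distance at least $\kappa$ from $L\cap f_L^\perp$. So the maximum over $F'$ is at least $(\kappa-\delta)|f_L|-\delta$. Since $\delta\le\kappa/2$, (3) follows.

*Step 3: $r<D$.* Choose flat sets $F_i\subset V_i$ and an open set $W$ of lines meeting all of them. Take a test of size $p$ in $(F_1,W)$. We claim that for some $j$,
$$|\langle\phi(x),\psi(y)\rangle|\le2(p+2)\delta/\kappa\quad\text{on }F_1\times W_j.$$
Otherwise choose a violating $y_j$ in each $W_j$. By (3), there are $x_{ij}\in U_i$ with $|\langle\phi(x_{ij}),\psi(y_j)\rangle|>p\delta$. The sums $u_i=\sum_j\phi(x_{ij})$ satisfy $S_{ij}\langle u_i,\psi(y_j)\rangle>p\delta$. They also lie within $p\delta$ of an $e$-dimensional subspace. Projecting onto it realizes $S$ in dimension $e<D$, which is impossible.

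Replace $W$ by $W_j$, and repeat for $F_2,\dots,F_r$. We obtain $y$ with $|\langle\phi(x),\psi(y)\rangle|\lesssim\delta/\kappa$ on every $F_i$. If $r=D$, Cramer's rule expresses $\psi(y)$ in the basis (2) with coefficients of size at most $1/\tau$. Then $1=|\psi(y)|^2\lesssim\delta/(\kappa\tau)\le\nu$, a contradiction.

*Step 4: a subspace for each line.* If flat sets $F_0,\dots,F_r$ are met by a common line of $W_0$, then
$$\max_{x_i\in F_i}|\phi(x_0)\wedge\dots\wedge\phi(x_r)|\le(2D+1)(2/\kappa)^D\delta\lesssim\nu\tau^2\mu.\tag{4}$$
Otherwise, applying (3) to each factor in turn shows that any open subsets of the $F_i$ give a wedge of norm at least $\delta$. This contradicts the maximality of $r$.

For each $y\in O'$, choose flat sets $F_{y,i}\subset V_i$ met by $y$, and points in them satisfying (2). Let $M_y$ be the span of their $r$ vectors, and let $P_y$ be the orthogonal projection onto it. By (2) and (4), if a line of $W_0$ meets all the $F_{y,i}$ and a flat set $F$, then
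$$\max_{x\in F}\mathrm{dist}(\phi(x),M_y)\lesssim\nu\tau\mu.\tag{5}$$

*Step 5: the subspace is nearly constant.* Every $y'\in O'$ near $y$ still meets all the $F_{y,i}$. Hence (5) applies to the chosen basis of $M_{y'}$. Unit vectors of $M_{y'}$ have coefficients of size at most $1/\tau$ in that basis, so
$$\|P_y-P_{y'}\|\lesssim\nu\mu.$$
This inequality defines an equivalence relation on $O'$ with open classes. As $O'$ is connected, it holds for every pair.

Fix $y_0\in O'$. Each $U_i^*$ contains a flat set, and some line of $O'$ meets that set. By (5), there are $x_i\in U_i^*$ with $\mathrm{dist}(\phi(x_i),M_{y_0})\lesssim\nu\mu$. Since $r<D$, the subspace $M_{y_0}$ is proper. Lemma B.2(a) now gives $\mu\lesssim\nu\mu$, a contradiction. Therefore $e=D$. ∎

We now improve the exponent of $\kappa$ and spread the improvement to all open sets. Replace $\kappa$ by $\nu\kappa$, so that $\lim_\omega\kappa=0$.

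**Local improvement.** Let $\mathrm{vol}(U)$ be the largest absolute determinant of $D$ vectors from $\phi(U)$. Then $w(U)^D\le\mathrm{vol}(U)\le D!\,w(U)$. For open $U\subset V$, the number
$$\beta(U)=\lim_\omega\frac{\log\mathrm{vol}(U)}{\log\kappa}$$
therefore lies in $[0,D]$. Given $\eta>0$, choose $V'\subset V$ with $\beta(V')>\sup\beta-\eta$.

Let $A=A_N$ send a basis attaining $\mathrm{vol}(V')$ to the standard basis. By Cramer's rule, $|A\phi|\le\sqrt D$ on $V'$. Thus every open $U\subset V'$ satisfies
$$w^A(U)\gtrsim\mathrm{vol}(U)/\mathrm{vol}(V')\ge\kappa^\eta.$$

**Propagation.** Call an open set *thick* if each of its open subsets has $w^A\gtrsim\kappa^\eta$. The set $V'$ is thick, and so is any union of thick sets. By Lemma B.2(a), applied to $(\phi^A,\psi^A)$, the lines of $W_0$ meeting a thick set of points form a thick set. Likewise, the points of $U_0$ covered by a thick set of lines form a thick set.

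The largest thick subset of $U_0$ is therefore closed under joining points by lines of $W_0$. The equivalence relation generated by such joins has open classes: if $x'\ne x$ is joined to $x$, it is joined to every point near $x$. Since $U_0$ is connected, it is thick. So is $W_0$.

**Contradiction.** By (1), $\theta(I)\gtrsim\kappa^\eta$. Lemma B.2(b) gives $\mathrm{cond}(A)\lesssim\kappa^{-2\eta}$. Hence every width $w$ satisfies $w\gtrsim\kappa^{3\eta}$. But $\kappa$ is a product of some number $J$ of widths, with $J$ independent of $\eta$. Thus $\kappa\gtrsim\kappa^{3J\eta}$, which is false for $\eta<1/(3J)$.

We conclude that every width has a positive limit along $\omega$.

### B.3 Proof of Proposition B.1

Define $\phi_\infty=\lim_\omega\phi_N$ on $X_\infty$ and $\psi_\infty=\lim_\omega\psi_N$ on $Y_\infty$.

For a fixed vector $f$, the sets where $\langle f,\psi_\infty\rangle$ is positive and negative cannot both be dense in an open set $W$. If they were, take a test in $(U_0,W)$ and one line of each sign in every $W_j$. These signs also hold for some large $N$. Positive combinations of the two vectors in each $W_j$ would then realize the test in $f^\perp$.

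The closures of the two sets therefore have nowhere dense intersection. Remove these intersections from $W_0$ for all rational $f$, obtaining $Y^\circ$. Any two distinct unit vectors have opposite strict signs under some rational $f$. Hence $\psi_\infty$ has a unique cluster value $\psi(y)$ at each $y\in Y^\circ$, and $\psi$ is continuous on $Y^\circ$.

Let $\phi(x)$ be any cluster value of $\phi_\infty$ at $x$. Part 1 follows from local constancy of $s_l$. Part 2 follows by taking limits in Lemma B.2(a), whose right side has a positive limit. ∎

## C Smoothness of the Span of a Pencil

Apply Proposition B.1 for every $l$. Intersect the residual sets, and concatenate the maps into $\psi=(\psi_1,\dots,\psi_q):Y^\circ\to\mathbb R^d$, where $d=\sum_lD_l$. Although $\psi$ may be rough, its span over a pencil varies smoothly.

**Proposition C.1.** *There are a box $(U,W)$ and a $C^{d+1}$ map $\Lambda$ from $U$ to the orthogonal projections of $\mathbb R^d$ such that:*

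1. *$\Lambda(x)\psi(y)=\psi(y)$ for every flag in $U\times(W\cap Y^\circ)$;*
2. *for generic $x\in U$ and every open $W'\subset W$ meeting its pencil, the vectors $\psi(y)$ with $x\in y\in W'\cap Y^\circ$ span the range of $\Lambda(x)$.*

*Proof.* A *frame* consists of a box $(U,W)$, residual subsets $U^\circ\subset U$ and $W^\circ\subset W\cap Y^\circ$, and continuous maps $\Pi$ on $U^\circ$ and $\Gamma$ on $W^\circ$. Both maps take values in orthogonal projections and have constant rank. We require $\Gamma\psi=\psi$, and $\Pi(x)\Gamma(y)=0$ on flags in $U^\circ\times W^\circ$.

The pair $\Pi=0$, $\Gamma=I$ is a frame. Choose a frame maximizing first $\mathrm{rank}\,\Pi$ and then $\mathrm{rank}\,\Gamma$. We will take $\Lambda=I-\Pi$.

*Step 1: local spanning.* We claim the following.

- **(S1)** For generic $x$ and every open $W'\subset W$ meeting its pencil, the vectors $\psi(y)$ with $x\in y\in W'\cap W^\circ$ span $\ker\Pi(x)$.
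- **(S2)** For generic $y$ and every open $U'\subset U$ meeting it, the ranges of $\Pi(x)$ with $x\in y\cap U'\cap U^\circ$ span $\ker\Gamma(y)$.

For (S1), it suffices to treat each rational ball $W'$. Restrict to the generic points whose pencils meet $W'$ and have $W^\circ$ dense in that intersection. Let $E(x)\subset\ker\Pi(x)$ be the indicated span.

By continuity of $\psi$, a basis of $E(x)$ is approximated by vectors of $E(x')$ for nearby generic $x'$. Thus every open set of points covered by $W'$ contains an open set on which $E$ is generically continuous and of constant dimension. There, the projections onto $E^\perp$ and onto $\mathbb R\psi$ form a frame. Maximality forces $E=\ker\Pi$.

The proof of (S2) is the same, keeping $\Pi$ and enlarging $\Gamma$.

*Step 2: continuity everywhere.* We use one matrix fact. For a positive semidefinite $T_0$, there is a smooth map $\Phi$ on symmetric matrices such that $\Phi(T)$ projects onto $\ker T$ whenever $T$ is positive semidefinite, close to $T_0$, and of rank at most that of $T_0$. One takes the spectral projection for the eigenvalues near zero and multiplies by a cutoff. Such a $T$ has the same rank as $T_0$.

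Choose finitely many spanning points in (S2). We obtain balls $U_i$ around them, an open set $W^*\subset W$ of lines meeting every $U_i$, and a smooth $\Phi_1$ with
$$\Gamma(y)=\Phi_1\Big(\sum_i\Pi(x_i)\Big)\tag{6}$$
whenever $y\in W^*\cap W^\circ$ and $x_i\in y\cap U_i\cap U^\circ$.

Similarly, (S1) gives balls $W_j\subset W^*$, an open set $U^*\subset U$ covered by the lines of each $W_j$, and a smooth $\Phi_2$ with
$$\Pi(x)=\Phi_2\Big(\sum_j\Gamma(y_j)\Big)\tag{7}$$
whenever $x\in U^*\cap U^\circ$ and $x\in y_j\in W_j\cap W^\circ$.

Let $x=(a,b)$ be *any* point of $U^*$. The map $(m,a')\mapsto(a',b+(a'-a)m)$ is a homeomorphism for $a'\ne a$. By Kuratowski–Ulam, $U^\circ$ is therefore dense in $y\cap U$ for a generic line $y$ through $x$. Choose such lines $y_j\in W_j$, and points $x_{ij}\in y_j\cap U_i\cap U^\circ$.

As a generic point $x'$ tends to $x$, we can choose lines $y_j'\in W^\circ$ through $x'$ tending to $y_j$, and points of $y_j'\cap U^\circ$ tending to $x_{ij}$. By (6) and (7),
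$$\Pi(x')\longrightarrow\Phi_2\Big(\sum_j\Phi_1\Big(\sum_i\Pi(x_{ij})\Big)\Big).$$
So $\Pi$ extends continuously from a residual set to all of $U^*$. Replace the box by $(U^*,W^*)$. Generic flags are dense, so $\Pi(x)\psi(y)=0$ on every flag with $y\in Y^\circ$. Together with (S1), this proves parts 1 and 2. Both survive further shrinking.

*Step 3: averaging gains half a derivative.* For continuous compactly supported functions, put
$$Rf(a,b)=\int f(m,b-am)\,dm,\qquad R^*f(m,c)=\int f(a,am+c)\,da.$$
Let $\mathcal S^s$ denote $L^2_aH^s_b$ on $X$ and $L^2_mH^s_c$ on $Y$, where $H^s$ is the usual Sobolev space.

Take the Fourier transform in $b$ and $c$. At frequency $\xi$, the operator $R$ becomes
$$T_\xi h(a)=\int h(m)e^{-ia\,\xi\cdot m}\,dm,$$
and $R^*$ becomes its adjoint. On bounded ranges of $a$ and $m$,
$$\|T_\xi\|_{L^2\to L^2}^2\le C/(1+|\xi|).$$
For $|\xi|\le1$ this follows from Cauchy–Schwarz. Otherwise use Plancherel in the component of $m$ along $\xi$, and Cauchy–Schwarz in the remaining components. Hence $R$ and $R^*$ take compactly supported functions in $\mathcal S^s$ into $\mathcal S^{s+1/2}_{\rm loc}$.

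We also use the composition estimate
$$\|\Phi(f)-\Phi(0)\|_{H^s}\le C(\Phi,s,k,\|f\|_\infty)\,\|f\|_{H^s}$$
for smooth $\Phi$, $s\ge0$, and bounded vector-valued $f\in H^s(\mathbb R^k)$ (Tao, 2006, Lemma A.9). Applied on each slice, it shows that smooth functions of continuous members of $\mathcal S^s_{\rm loc}$ remain in that space.

*Step 4: iteration.* Suppose $\Pi$ is continuous and in $\mathcal S^s_{\rm loc}$, as it is for $s=0$. Choose a smooth cutoff $\zeta\ge0$, compactly supported in $U$ and positive somewhere on a line of $W$.

The matrix $R^*(\zeta\Pi)(y)$ is continuous in $y$ and positive semidefinite. By (S2), its range is $\ker\Gamma(y)$ for generic $y\in W$ meeting $\{\zeta>0\}$. Near one such line, $\Gamma=\Phi(R^*(\zeta\Pi))$ generically, for a smooth $\Phi$. After shrinking $W$, the map $\Gamma$ thus has a continuous extension in $\mathcal S^{s+1/2}_{\rm loc}$.

In the same way, (S1) gives $\Pi=\Phi'(R(\zeta'\Gamma))$ on a smaller $U$. So $\Pi\in\mathcal S^{s+1}_{\rm loc}$ there.

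After finitely many rounds, $f=\zeta'\Gamma$ lies in $\mathcal S^s$ for an integer $s>d+1+(k+1)/2$. The identity
$$\partial_aRf=-\sum_i\partial_{b_i}R(m_if)$$
converts derivatives in $a$ into derivatives in $b$. Hence $Rf\in H^s_{\rm loc}(X)$. By Sobolev embedding, $Rf$ is $C^{d+1}$, and so is $\Pi$. ∎

## D Proof of Theorem 4.2

Take $(U,W)$ and $\Lambda$ from Proposition C.1. Shrink $U$ so that each of its points lies on a line of $W$.

**Choice of the point.** For $0\le e\le d+1$, put
$$K_e(x)=\{u\in\mathbb R^d:\ \partial_b^\alpha\Lambda(x)u=0\text{ for all }|\alpha|\le e\}.$$
On a smaller open set, all these subspaces have constant dimension. They decrease with $e$, so $K_e=K_{e+1}$ there for some $e\le d$.

The spaces $K_e(x)$ form a $C^1$ bundle. If $u(x)$ is a $C^1$ section, differentiating its defining equations and using $K_e=K_{e+1}$ gives $\partial_{b_i}u\in K_e$. Therefore $K_e(a,b)$ is locally constant in $b$.

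Choose a generic $x_0=(a_0,b_0)$ in this open set, so that Proposition C.1(2) holds at $x_0$ and $\{y:(x_0,y)\in\Omega\}$ is dense.

**Expansion.** Let $u_l\in\mathbb R^d$ equal $\phi_l(x_0)$ in block $l$ and zero elsewhere. A line $y$ passes through $(a_0,b_0-t)$, where $t=t(x_0,y)$. So for $y\in W\cap Y^\circ$ with $t$ small,
$$\langle\phi_l(x_0),\psi_l(y)\rangle=\langle\Lambda(a_0,b_0-t)u_l,\ \psi(y)\rangle.\tag{8}$$
If $u_l\in K_e(x_0)$, local constancy makes (8) vanish for all such $y$. This contradicts Proposition B.1(2). Hence Taylor's theorem gives
$$\Lambda(a_0,b_0-t)u_l=Q_l(t)+o(|t|^{e_l}),$$
where $Q_l$ is a nonzero homogeneous vector polynomial of degree $e_l\le d$. Applying $I-\Lambda(a_0,b_0-t)$ to both sides shows that $Q_l$ takes values in the range of $\Lambda(x_0)$.

Consider the lines of $W\cap Y^\circ$ through $x_0$. By Proposition C.1(2), those for which $\langle Q_l(\cdot),\psi(y)\rangle$ is a nonzero polynomial form a relatively open dense subset. Choose $y_0=(m_0,c_0)$ in all $q$ of these subsets, and put $H_l(t)=\langle Q_l(t),\psi(y_0)\rangle$. As $y\to y_0$ in $Y^\circ$,
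$$\langle\phi_l(x_0),\psi_l(y)\rangle=H_l(t)+o(|t|^{e_l}).\tag{9}$$

**The parities.** Let $v=(\lambda,\lambda^M,\dots,\lambda^{M^{k-1}})$, with $M=d+1$. Distinct monomials of degree at most $d$ give distinct powers of $\lambda$ at $v$. Fix $\lambda>0$ small enough that one term of each $H_l$ exceeds the sum of the others in absolute value. Write $zv=(z_1v_1,\dots,z_kv_k)$. Then $H_l(zv)\ne0$, and $\chi_l(z)=\mathrm{sgn}\,H_l(zv)$ is a parity.

Fix $z\in\{\pm1\}^k$. For small $\rho>0$, choose $y\in W\cap Y^\circ$ within $\rho^2$ of $(m_0,c_0-\rho\,zv)$, with $(x_0,y)\in\Omega$. Then
$$t(x_0,y)=\rho\,zv+O(\rho^2),$$
whose coordinates are nonzero and have signs $z$. By (9) and Proposition B.1(1), $s_l(x_0,y)=\chi_l(z)$ for every $l$ once $\rho$ is small enough.

Finally, Lemma A.1 gives an arbitrarily close pair $(x',y')$ with $\sigma(x',y')=s(x_0,y)$. It satisfies $\mathrm{sgn}\,t(x',y')=z$ and $\sigma_l(x',y')=\chi_l(z)$ for all $l$. ∎
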